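# Optimal Joint Sparsity for Signal Synthesis using Multiple Modulated Fourier Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—In MRI parallel excitation, a pattern on $M$ pixels of an $N$-pixel field of view is synthesized from $K$ dictionaries. Each is a Fourier matrix multiplied by a coil sensitivity, and all must use the same few frequencies. We determine, with no incoherence assumption, how many common frequencies are needed to synthesize every pattern. The answer is the largest number of normalized coil vectors, per dimension, that lie near a subspace of $\mathbb C^K$. If frequencies may leave the Fourier grid and $N\ge\mathrm{poly}(K/\varepsilon)$, a random draw followed by a greedy completion comes within $\varepsilon N$ of this number on average, with a bound on pulse energy that does not depend on $N$. In particular, $K$ linearly independent analytic coils with no common zero need only $(1+\varepsilon)M/K$ frequencies at all fine resolutions, and $M/K$ are necessary. Our energy bound is exponential in a power of $K/\varepsilon$. We show that exponential growth in a power of $K$ is unavoidable for some arrays, and that staying on the grid can cost a factor of order $\log K$ in pulse length.**

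## I. Introduction

A parallel approximation problem can be studied for one signal at a time or for all signals at once. In either case we write

$$d=S_1Fb_1+S_2Fb_2+\cdots+S_KFb_K, \tag{1}$$

where $F$ is a Fourier matrix restricted to $M$ pixels, $S_k$ is the diagonal sensitivity matrix of the $k$th coil, and the vectors $b_k$ share a support of size $T$. In MRI, $T$ is the length of the pulse and $\sum_k\|b_k\|^2$ is its energy. Zelinski et al. [2] choose the support by convex optimization. Maleh, Yoon and Gilbert [1] choose it with Parallel Orthogonal Matching Pursuit (POMP). Their guarantee needs incoherent dictionaries, and they point out that the dictionaries in (1) do not qualify.

Behind these algorithms is the question of how much $K$ coils can shorten a pulse. Counting unknowns shows that $T\ge M/K$ frequencies are needed to reach every $d$. Regular undersampling attains this rate when each group of aliased pixels has independent coil vectors [3], but that depends on the array. In this work we find the right count for an arbitrary array and attain it stably.

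Necessary density conditions for sampling go back to Landau [4], with multichannel versions in [5]. For $K=1$, stable designs near the critical density are known [6], and they rest on the sparsification theorem of [7]. That theorem selects single atoms, while in (1) each frequency brings $K$ atoms with it. For such blocks, let $S$ be the $M\times K$ matrix of sensitivities, with rows of unit norm, so that $\|S\|^2\ge M/K$. The matrix Chernoff bound [8] gives $T=O(\|S\|^2\log M)$. Repeated halving with the recent higher rank Kadison–Singer theorem [9] gives $T=O(\|S\|^2\log 2K)$. We will see that no method confined to the Fourier grid can remove this last logarithm.

Off the grid, both the logarithm and the constant factor disappear. We define a critical sparsity $T_\tau$, a robust form of Edmonds' matroid partition number [10], where $\tau$ is a distance tolerance. For $N\ge\mathrm{poly}(K/\varepsilon)$ we prove that $T_\tau+\varepsilon N$ frequencies reach every target, with an energy bound depending only on $K$, $\varepsilon$, $\tau$ and the spatial dimension. With $T_\tau-\varepsilon N$ frequencies, the worst case energy is at least $\varepsilon/\tau^2$. We also describe the error at smaller $T$. We then apply these results to fixed coil arrays, and give a count for exact synthesis, without an energy bound, that is accurate to within $K-1$ at every resolution.

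Our frequencies do not depend on the target. One particular smooth target may need far fewer of them, and we make no claim about that problem.

## II. Parallel Barrier Pursuit

The field of view is $\{0,\dots,n-1\}^D$, with $N=n^D$ pixels, and the region of interest is a subset $\Omega$ of size $M\ge1$. The row vector $s(x)\in\mathbb C^K$ lists the sensitivities at $x\in\Omega$, and $S$ is the matrix with these rows. We assume throughout that $\|s(x)\|_2=1$. If the coils have no common zero, this is arranged by rescaling the rows of (1).

Frequencies range over $\mathbb T=(\mathbb R/n\mathbb Z)^D$, which has volume $N$ and contains the grid $\mathbb Z_n^D$. Let $\Phi^\omega$ be the $M\times K$ matrix with rows $N^{-1/2}e^{2\pi i\omega\cdot x/n}s(x)$. Then $\|\Phi^\omega\|_F\le1$, and for any $K\times K$ matrix $Z$,

$$\sum_{\omega\in\mathbb Z_n^D}\Phi^\omega Z(\Phi^\omega)^*=\operatorname{diag}\big(s(x)Zs(x)^*\big). \tag{2}$$

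For a list $\Lambda$ of frequencies, counted with repetition, and for $\eta>0$, put

$$H_\Lambda=\sum_{\omega\in\Lambda}\Phi^\omega(\Phi^\omega)^*,\qquad P_\Lambda=\eta(\eta I+H_\Lambda)^{-1}.$$

The full grid has $H_\Lambda=I$. If $H_\Lambda\succeq\eta I$, every $d$ can be written as $\sum_{\omega\in\Lambda}\Phi^\omega b_\omega$ with energy $\sum\|b_\omega\|^2\le\|d\|^2/\eta$. For any $\Lambda$,

$$\min_b\ \Big\|d-\sum_{\omega\in\Lambda}\Phi^\omega b_\omega\Big\|^2+\eta\sum_{\omega\in\Lambda}\|b_\omega\|^2=d^*P_\Lambda d .$$

Thus $\operatorname{tr}P_\Lambda$ is the mean penalized error over targets whose entries are independent random phases.

Our algorithm is shown in Fig. 1. Its second stage is the lower barrier method of [7]. Like POMP, it scores a frequency by summing over the coils, but a resolvent takes the place of the residual. It uses polynomially many arithmetic operations.

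> **Algorithm: Parallel Barrier Pursuit**
>
> Inputs: sensitivities $S$, an integer $T\le N$, a level $\eta\in(0,1)$.
> Output: a list $\Lambda$ with $H_\Lambda\succ\eta I$.
>
> Let $\Lambda$ consist of $T$ independent uniform points of $\mathbb T$.
> Set $\psi=\operatorname{tr}(\eta I+H_\Lambda)^{-1}$, $\ \alpha=1/(N+2\psi)$, $\ J=\lceil 2\eta/\alpha\rceil$.
> For $j$ from 1 to $J$ {
> Set $G=(H_\Lambda+(\eta-j\alpha)I)^{-1}$.
> Append to $\Lambda$ an $\omega\in\mathbb Z_n^D$ that maximizes $\ \|G\Phi^\omega\|_F^2\,\big/\,\big(1+\operatorname{tr}(\Phi^\omega)^*G\Phi^\omega\big)$. }

Fig. 1. A random draw followed by a greedy completion.

The obstacle to a short pulse is a large set of pixels on which the array behaves like a smaller one.

**Definition 1.** *For $0\le\tau<1$ and a subspace $U$ of row vectors, let $\nu_\tau(U)$ be the number of $x\in\Omega$ with $\operatorname{dist}(s(x),U)\le\tau$. The* critical sparsity *and the* deficiency *are*

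$$T_\tau=\max_{U\ne\{0\}}\frac{\nu_\tau(U)}{\dim U},\qquad \Delta_\tau(T)=\max_U\big(\nu_\tau(U)-T\dim U\big).$$

We have $\Delta_\tau(T)\ge0$, with equality exactly when $T\ge T_\tau$. Also $T_\tau\le M$. Projecting the rows of $S$ onto $U$ shows that

$$M/K\le T_\tau\le\|S\|^2/(1-\tau^2).$$

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\tau\in(0,1)$, and suppose that*

$$N\ge(CK/\varepsilon)^{72},\qquad \log(1/\eta)\ge D(CK/\varepsilon)^{90}+(C/\varepsilon)\log(1/\tau). \tag{3}$$

*(a) If $\Lambda$ consists of $T\le N$ independent uniform frequencies, then every $d$ with $\|d\|_\infty\le1$ satisfies*

$$\mathbb E\,d^*P_\Lambda d\le\mathbb E\operatorname{tr}P_\Lambda\le\Delta_\tau(T)+\varepsilon N .$$

*(b) The algorithm always returns a list with $H_\Lambda\succ\eta I$. If $T=\lceil T_\tau\rceil$, the expected length of the list is at most $T_\tau+\varepsilon N$.*

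The exponents in (3) have not been optimized. The same two quantities limit every design.

**Proposition 2.** *For any list of $T$ frequencies, any $\eta>0$ and any $0\le\tau<1$,*

$$\operatorname{tr}P_\Lambda\ge\Delta_\tau(T)-T\tau^2/\eta .$$

*If $T<T_\tau$, then $\lambda_{\min}(H_\Lambda)\le T\tau^2/\Delta_\tau(T)$. In particular, $T\le T_\tau-\varepsilon N$ with $\varepsilon>0$ forces $\lambda_{\min}(H_\Lambda)\le\tau^2/\varepsilon$.*

*Proof:* Let $U$ attain $\Delta=\Delta_\tau(T)$, let $Q$ be the orthogonal projector with row space $U$, and let $A$ be the set of pixels counted by $\nu_\tau(U)$. The matrices $\Phi^\omega Q$, $\omega\in\Lambda$, have total rank at most $T\dim U$. So there are orthonormal vectors $f_1,\dots,f_\Delta$, supported on $A$, that are orthogonal to their ranges. The rows of $\Phi^\omega(I-Q)$ indexed by $A$ have total squared norm at most $\tau^2$. Hence $\sum_if_i^*H_\Lambda f_i\le T\tau^2$. Together with $P_\Lambda\succeq I-H_\Lambda/\eta$, this gives the first two claims. The last follows from $\Delta\ge T_\tau-T$ and $T\le N$. ∎

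Proposition 1 will follow from a formula for the best possible log determinant. Put

$$L=\log(1+1/\eta),\qquad \mathcal I(\Lambda)=\log\det(I+H_\Lambda/\eta).$$

For a positive definite $K\times K$ matrix $B$, let $E_B=\eta^{-1}\operatorname{diag}(s(x)B^{-1}s(x)^*)$. For real $T\ge0$ define

$$\Gamma(T)=\min_{I\preceq B\preceq e^LI}\big\{T\log\det B+\log\det(I+E_B)\big\}.$$

**Proposition 3.** *Every list of $T$ frequencies has $\mathcal I(\Lambda)\le\Gamma(T)+T$. Conversely, let $\varepsilon\in(0,1)$ and $m=\lceil K(23K/\varepsilon)^8\rceil$, and suppose that $N\ge m^8$ and $L\ge Dm^{10}$. Then $T\le N$ independent uniform frequencies satisfy*

$$\mathbb E\,\mathcal I(\Lambda)\ge\Gamma(T)-\varepsilon NL .$$

The proof studies the effect of one more frequency. Define

$$B_\Lambda(\omega)=I+(\Phi^\omega)^*(\eta I+H_\Lambda)^{-1}\Phi^\omega,\qquad v_\Lambda(\omega)=\frac{\log\det B_\Lambda(\omega)}{KL}.$$

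We use four elementary facts.

- $I\preceq B_\Lambda(\omega)\preceq e^LI$, so $0\le v_\Lambda\le1$.
- $B_\Lambda(\omega)$ decreases as $\Lambda$ grows, and is unchanged when $\Lambda$ and $\omega$ are translated together.
- $\mathcal I(\Lambda\cup\omega)-\mathcal I(\Lambda)=KL\,v_\Lambda(\omega)$.
- For $A\succeq0$, the increment $\log\det(Z+A)-\log\det Z$ decreases in $Z\succ0$. It is therefore subadditive in $A$.

We will show that $B_\Lambda(0)$ is nearly deterministic on the scale $L$ when $\Lambda$ is random. This plan is inspired by the use of symmetry and sharp thresholds for erasure codes in [11]. The first lemma is where continuous frequencies are needed.

**Lemma 1.** *For every $\Lambda$ and every $z\in\mathbb R^D$,*

$$\frac1N\int_{\mathbb T}|v_\Lambda(\omega+z)-v_\Lambda(\omega)|^2\,d\omega\le\frac{4\pi\|z\|_1}{L}.$$

*Proof:* Fix all coordinates of $\omega$ but one, and write that one as $n\theta/2\pi$. Then $\det B_\Lambda(\omega)$ is a trigonometric polynomial in $\theta$ of degree at most $Kn$, and it is at least 1. By the Fejér–Riesz theorem its logarithm has the form

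$$u(\theta)=\text{const}+\sum_{l=1}^q\log|1-a_le^{i\theta}|^2,\qquad |a_l|<1,\quad q\le Kn .$$

Let $\mathcal M$ multiply the $j$th Fourier coefficient by $|j|$. Summing the power series gives

$$\mathcal M\log|1-ae^{i\theta}|^2=1-\frac{1-|a|^2}{|1-ae^{i\theta}|^2}\le1 .$$

Thus $\mathcal Mu\le Kn$. Since $0\le u\le KL$, the mean of $u\,\mathcal Mu$, which equals $\sum_j|j||\hat u(j)|^2$, is at most $K^2nL$. Averaging over the other coordinates yields

$$\sum_{j\in\mathbb Z^D}|j_i|\,|\hat v_\Lambda(j)|^2\le n/L\qquad(1\le i\le D).$$

Now apply Parseval's identity with $|e^{it}-1|^2\le2|t|$. ∎

Let $\Pi_\rho$ be a Poisson process of intensity $\rho$ on $\mathbb T$. If $f$ has bounded differences $\nabla_\omega f(\Lambda)=f(\Lambda\cup\omega)-f(\Lambda)$, then [12, Chs. 18–19]

$$\operatorname{Var}f(\Pi_\rho)\le\rho\int_{\mathbb T}\mathbb E(\nabla_\omega f)^2\,d\omega,\qquad \frac{d}{d\rho}\mathbb Ef(\Pi_\rho)=\int_{\mathbb T}\mathbb E\nabla_\omega f\,d\omega . \tag{4}$$

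Let $h(\rho)$ and $\sigma(\rho)$ be the mean and standard deviation of $v_{\Pi_\rho}(0)$. The function $h$ is nonincreasing, with values in $[0,1]$. In the next two lemmas, $m$, $N$ and $L$ are as in the second part of Proposition 3. The device of adding a few extra observations is a form of the pinning argument in [13].

**Lemma 2.** $\int_0^3\sigma(\rho)\,d\rho\le20/m$.

*Proof:* Let $W=[0,m^{8/D})^D$, which fits in $\mathbb T$ because $N\ge m^8$. Let $w=(w_1,\dots,w_\ell)$ be $\ell=m^2$ independent uniform points of $W$. Define

$$X(\Lambda)=\mathbb E_w\,v_\Lambda(w_1),$$

$$Y(\Lambda)=\frac1\ell\sum_{j=1}^\ell\mathbb E_w\,v_{\Lambda\cup w_1\cup\dots\cup w_{j-1}}(w_j)=\frac{\mathbb E_w\,\mathcal I(\Lambda\cup w)-\mathcal I(\Lambda)}{\ell KL}.$$

Then $0\le Y\le X\le1$. We evaluate these at $\Pi=\Pi_\rho$ and make three estimates.

First, translation invariance, Lemma 1 and the bound $\|w_1\|_1\le Dm^8$ give

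$$\mathbb E(v_\Pi(0)-X)^2\le4\pi/m^2 .$$

Second, the number $Z$ of points of $\Pi$ in $W$ is Poisson with mean $\mu=\rho m^8$. The total variation distance between $Z$ and $Z+1$ is $\frac12\mathbb E|Z/\mu-1|\le1/(2\sqrt\mu)$. So adding $j-1$ uniform points of $W$ changes the law of $\Pi$ by at most $(j-1)/(2\sqrt\mu)$. The $j$th term of $\mathbb EY$ is $\mathbb EX(\Pi\cup w_1\cup\dots\cup w_{j-1})$. Therefore

$$\mathbb E(X-Y)^2\le\mathbb E(X-Y)\le\frac{\ell}{4\sqrt\mu}=\frac1{4m^2\sqrt\rho}.$$

Third, the last expression for $Y$ shows that

$$-\nabla_\omega Y(\Lambda)=\frac1\ell\,\mathbb E_w\big[v_\Lambda(\omega)-v_{\Lambda\cup w}(\omega)\big]\in[0,1/\ell].$$

With $y(\rho)=\mathbb EY(\Pi_\rho)\in[0,1]$, the two parts of (4) give $\operatorname{Var}Y\le-\rho y'(\rho)/m^2$.

The variance $\sigma^2$ is at most three times the sum of these three bounds. Hence

$$\int_0^3\sigma^2\,d\rho\le\frac{3}{m^2}\Big(12\pi+\frac{\sqrt3}2+3\Big)\le\frac{125}{m^2},$$

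and the Cauchy–Schwarz inequality finishes the proof. ∎

We next pass from the determinant to the whole matrix. On positive definite matrices we use the metric

$$\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$

If $A\preceq B$, then $\delta(A,B)\le\log\det B-\log\det A$. Any $A_1,A_3$ have a midpoint $Z$ such that, for every $A$,

$$\delta^2(A,Z)\le\tfrac12\delta^2(A,A_1)+\tfrac12\delta^2(A,A_3)-\tfrac14\delta^2(A_1,A_3)$$

[14, Ch. 6]. Applying this to $A=A_2$ and $A=A_4$, with the triangle inequality through $Z$, gives

$$\delta^2(A_1,A_3)+\delta^2(A_2,A_4)\le\sum_{i=1}^4\delta^2(A_i,A_{i+1}),\qquad A_5=A_1 . \tag{5}$$

**Lemma 3.** *Let $B_\rho$ and $B'_\rho$ be independent copies of $B_{\Pi_\rho}(0)$. Then*

$$\int_0^2\mathbb E\,\delta(B_\rho,B'_\rho)\,d\rho\le\frac{84KL}{\sqrt m}.$$

*Proof:* We use Enflo's argument [15]. Write $\Pi_\rho$ as a union of $m$ independent processes of intensity $\rho/m$, and fix an independent copy of each. For $A\subset\{1,\dots,m\}$, let $B^A$ be the matrix obtained when the processes indexed by $A$ are replaced by their copies. Put $e(A)=\mathbb E\,\delta^2(B^\emptyset,B^A)$.

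For disjoint $A,A'$, apply (5) to $B^\emptyset,B^A,B^{A\cup A'},B^{A'}$. Both diagonals have mean square $e(A\cup A')$, and the sides have mean squares $e(A)$ and $e(A')$, twice each. So $e(A\cup A')\le e(A)+e(A')$, and thus

$$\mathbb E\,\delta^2(B_\rho,B'_\rho)\le m\,e(\{1\}).$$

Let $B^+$ be the matrix obtained by keeping both versions of the first process. It has the law of $B_{\rho^+}$, where $\rho^+=\rho(1+1/m)$, and it lies below both $B^\emptyset$ and $B^{\{1\}}$. Therefore

$$\sqrt{e(\{1\})}\le2\big\|\log\det B^\emptyset-\log\det B^+\big\|_{L^2}\le2KL\big[h(\rho)-h(\rho^+)+\sigma(\rho)+\sigma(\rho^+)\big].$$

A change of variables gives $\int_0^2(h(\rho)-h(\rho^+))\,d\rho\le2/m$. By Lemma 2, each remaining term integrates to at most $20/m$. The total is at most $2KL\sqrt m\cdot42/m$. ∎

*Proof of Proposition 3:* For the upper bound, fix $B\succeq I$ and let

$$Q=\eta^{-1}(\Phi^\omega)^*(I+E_B)^{-1}\Phi^\omega .$$

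This does not depend on $\omega$, because $E_B$ is diagonal. By subadditivity,

$$\mathcal I(\Lambda)\le\log\det(I+E_B+H_\Lambda/\eta)\le\log\det(I+E_B)+T\log\det(I+Q).$$

We have $\operatorname{tr}B^{-1}Q=N^{-1}\operatorname{tr}E_B(I+E_B)^{-1}\le1$. So $\log\det(I+Q)\le\log\det(B+Q)\le\log\det B+1$, as required.

For the lower bound, put $F(r)=\mathbb E\,\mathcal I(\Pi_r)/(NL)$. By (4), $F'=Kh$. Fix $\rho\in(0,2]$, let $B'=B'_\rho$ be independent of the processes $\Pi_r$, and put

$$\tilde F(r)=\frac1{NL}\,\mathbb E\log\det\big(I+E_{B'}+H_{\Pi_r}/\eta\big).$$

Then $\tilde F\ge F$. Also $\tilde F$ is concave, by (4) and the decrease of increments.

By (2), $E_{B'}$ is the sum over the grid of the matrices $\eta^{-1}\Phi^\omega B'^{-1}(\Phi^\omega)^*$. Adding one of them to $I+H_\Pi/\eta$, where $\Pi=\Pi_\rho$, raises the log determinant by

$$\log\det\big(I+B'^{-1}(B_\Pi(\omega)-I)\big)\le K+\sqrt K\,\delta(B',B_\Pi(\omega)).$$

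Here we used $\log(1+t)\le1+|\log t|$ on the eigenvalues of $B'^{-1}B_\Pi(\omega)$. Subadditivity and translation invariance now give

$$\tilde F(\rho)-F(\rho)\le\beta(\rho):=\frac{K+\sqrt K\,\mathbb E\,\delta(B_\rho,B'_\rho)}{L}.$$

By Lemma 3, $\int_0^2\beta\le86K\gamma^2$, where $\gamma=(K/m)^{1/4}\le1$.

Concavity of $\tilde F$ yields

$$\frac{\tilde F(\rho)-\tilde F(0)}{\rho}\ge\frac{\tilde F(\rho+\gamma)-\tilde F(\rho)}{\gamma}\ge Kh(\rho+\gamma)-\frac{\beta(\rho)}\gamma .$$

On the other hand,

$$NL\big(\tilde F(0)+\rho Kh(\rho)\big)=\mathbb E\big[\log\det(I+E_{B'})+\rho N\log\det B'\big]\ge\Gamma(\rho N).$$

Combining these, the gap $g(\rho)=\Gamma(\rho N)/(NL)-F(\rho)$ satisfies

$$g(\rho)\le2K\big(h(\rho)-h(\rho+\gamma)\big)+3\beta(\rho)/\gamma .$$

The right side is nonnegative, so $\int_0^2\max(g,0)\le2K\gamma+258K\gamma=260K\gamma$.

Let $\rho_0=T/N\le1$ and $g_0=g(\rho_0)$. Taking $B=I$ shows that $\Gamma\le ML$, so $g_0\le1$. Since $\Gamma$ is nondecreasing and $F'\le K$, we have $g(\rho)\ge g_0-K(\rho-\rho_0)$ for $\rho\ge\rho_0$. If $g_0>0$, integration over $[\rho_0,\rho_0+g_0/K]\subset[0,2]$ gives $g_0^2/(2K)\le260K\gamma$. Hence

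$$g_0\le23K(K/m)^{1/8}\le\varepsilon .$$

Finally, the expected value of $\mathcal I$ for $t$ independent uniform frequencies is concave in $t$. By Jensen's inequality, exactly $T$ frequencies do at least as well as $\Pi_{\rho_0}$. ∎

*Proof of Proposition 1:* We first bound $\Gamma$ from below. Let $B$ have eigenvalues $e^L\ge\kappa_1\ge\dots\ge\kappa_K\ge1$, and put $\kappa_{K+1}=1$. Let $U_j$ be the span of its first $j$ row eigenvectors, with $U_0=\{0\}$. Let $j(x)\ge1$ be the least $j$ with $\operatorname{dist}(s(x),U_j)\le\tau$. Then $s(x)B^{-1}s(x)^*\ge\tau^2/\kappa_{j(x)}$, so

$$1+\eta^{-1}s(x)B^{-1}s(x)^*\ge\tau^2e^L/\kappa_{j(x)} .$$

Summation by parts and the inequality $\nu_\tau(U_j)\le Tj+\Delta_\tau(T)$ give

$$\sum_x\log\kappa_{j(x)}=\sum_{j=1}^K\nu_\tau(U_j)\log\frac{\kappa_j}{\kappa_{j+1}}\le T\log\det B+\Delta_\tau(T)L .$$

It follows that

$$\Gamma(T)\ge(M-\Delta_\tau(T))L-2N\log(1/\tau). \tag{6}$$

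For $\lambda\ge0$ and $t=\lambda/\eta$ we have $\log(1+t)\le L+\lambda$. Hence $\log(1+t)\le Lt/(1+t)+\lambda+1$. Summing over the eigenvalues of $H_\Lambda$, whose trace is at most $T\le N$, gives

$$\mathcal I(\Lambda)\le L(M-\operatorname{tr}P_\Lambda)+2N. \tag{7}$$

For $C$ large enough, (3) lets us apply Proposition 3 with $\varepsilon/10$ in place of $\varepsilon$. Together with (6) and (7), it gives

$$\mathbb E\operatorname{tr}P_\Lambda\le\Delta_\tau(T)+\frac{\varepsilon N}{10}+\frac{2N\log(e/\tau)}L\le\Delta_\tau(T)+\frac{\varepsilon N}5 . \tag{8}$$

The law of $\Lambda$ is translation invariant, so $\mathbb EP_\Lambda$ commutes with all modulations and is diagonal. Thus $\mathbb E\,d^*P_\Lambda d\le\mathbb E\operatorname{tr}P_\Lambda$, which proves (a).

For (b), let $Y_j=H_\Lambda+(\eta-j\alpha)I$, with $\Lambda$ the list after $j$ greedy steps. We claim that $Y_j\succ0$ and $\operatorname{tr}Y_j^{-1}\le\psi$. This holds for $j=0$. If it holds for $j-1$, then $Y_{j-1}\succeq2\alpha I$. So the matrix $G=(Y_{j-1}-\alpha I)^{-1}$ of step $j$ is positive definite, and

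$$\operatorname{tr}G\le2\psi,\qquad \operatorname{tr}G\le\psi+\alpha\operatorname{tr}G^2 .$$

By the Woodbury identity, appending $\omega$ lowers the trace of the inverse by

$$\operatorname{tr}\Big[\big(I+(\Phi^\omega)^*G\Phi^\omega\big)^{-1}(\Phi^\omega)^*G^2\Phi^\omega\Big],$$

which is at least the score in Fig. 1. By (2), the numerators of the scores sum to $\operatorname{tr}G^2$, and the denominators sum to $N+\operatorname{tr}G\le1/\alpha$. The best score is therefore at least $\alpha\operatorname{tr}G^2$, and the claim follows.

Since $J\alpha\ge2\eta$, the output has $H_\Lambda\succ\eta I$. Moreover $J\le1+2\eta N+4\operatorname{tr}P$, where $P$ belongs to the random draw. For $T=\lceil T_\tau\rceil$, (8) bounds the expected length by $T_\tau+2+2\eta N+4\varepsilon N/5$. By (3), this is at most $T_\tau+\varepsilon N$. ∎

## III. Application to Parallel Excitation in MRI

In the small tip angle model of [1], [2], each frequency is a subpulse, or spoke, played by all coils at once. A scanner has a fixed array, while the resolution $n$ is ours to choose. We therefore consider a compact region $\mathcal R\subset[0,1)^D$ whose volume is positive and whose boundary has volume zero. Let $\tilde s$ be a continuous map from $\mathcal R$ to the unit sphere of $\mathbb C^K$. At resolution $n$, put $\Omega=\{x:x/n\in\mathcal R\}$ and $s(x)=\tilde s(x/n)$. Define

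$$\rho_*=\sup_{U\ne\{0\}}\frac{\operatorname{vol}\{y\in\mathcal R:\tilde s(y)\in U\}}{\dim U}.$$

**Proposition 4.** *If $\rho>\rho_*$, there is an $\eta>0$ such that, for all large $n$, some list of at most $\rho N$ frequencies has $H_\Lambda\succeq\eta I$. If $\rho<\rho_*$, then $\lambda_{\min}(H_\Lambda)\to0$ for every sequence of lists of length at most $\rho N$.*

*Proof:* The fraction of grid points $x/n$ in a compact set has upper limit at most its volume. For an open set, the lower limit is at least its volume.

Given $\varepsilon>0$, we claim that $T_\tau\le(\rho_*+\varepsilon)N$ for some $\tau>0$ and all large $n$. Otherwise there are $\tau_j\to0$, $n_j\to\infty$ and subspaces $U_j\to U$ of equal dimension with

$$\nu_{\tau_j}(U_j)>(\rho_*+\varepsilon)\,n_j^D\dim U .$$

For each $\theta>0$, these pixels eventually lie in the compact set $\{y:\operatorname{dist}(\tilde s(y),U)\le\theta\}$. Its volume is thus at least $(\rho_*+\varepsilon)\dim U$. Letting $\theta\to0$ contradicts the definition of $\rho_*$. The first assertion now follows from Proposition 1(b).

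For fixed $\tau>0$ and $U$, the set $\{y\in\operatorname{int}\mathcal R:\operatorname{dist}(\tilde s(y),U)<\tau\}$ is open. Hence $\liminf T_\tau/N\ge\rho_*$. Proposition 2 then gives $\limsup\lambda_{\min}(H_\Lambda)\le\tau^2/(\rho_*-\rho)$ for every $\tau\in(0,1)$. ∎

Suppose the sensitivities, before normalization, are real analytic and linearly independent on a connected neighborhood of $\mathcal R$, with no common zero on $\mathcal R$. No nontrivial combination of them vanishes on a set of positive volume, so $\rho_*=\operatorname{vol}(\mathcal R)/K$. For such an array, **$(1+\varepsilon)M/K$ spokes excite every pattern, with energy bounded independently of the resolution**. This holds however strongly the coils overlap, although the bound on the energy depends on the array.

Adapting the frequencies to the target cannot help much for a typical target. A pulse with $T$ spokes has $T(2K+D)$ real parameters, so exact synthesis of almost every $d$ needs $T\ge M/(K+D/2)$.

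Condition (3) asks for a far finer resolution than any scanner provides. If we give up the energy bound, the count holds at every size. The proof adapts the stationarity argument of Ådlandsvik and Nenashev, in the form given in [16], to the reducible action of modulations. Recall that $T_0$ is $T_\tau$ at $\tau=0$.

**Proposition 5.** *For every $n$, $\Omega$ and $S$, almost every list of $\lfloor T_0\rfloor+K-1$ frequencies has $H_\Lambda\succ0$. No list of fewer than $T_0$ frequencies does.*

*Proof:* The second statement is Proposition 2 with $\tau=0$. For the first, draw $\omega_1,\omega_2,\dots$ uniformly, and let $W_t$ be the sum of the ranges of $\Phi^{\omega_1},\dots,\Phi^{\omega_t}$. Minors are analytic in the frequencies, so $r_t=\dim W_{t+1}-\dim W_t$ is almost surely constant. By translation invariance,

$$V_t=\{a\in\mathbb C^K:\Phi^0a\in W_t\}$$

has dimension $K-r_t$ almost surely. Hence $r_t$ is nonincreasing.

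Suppose that $r_t=r_{t+1}=r>0$. Then, almost surely, $V_t$ is unchanged when we add $\omega_{t+1}$ and remove $\omega_1$. After $t$ such exchanges it equals an independent copy of itself, so it is a fixed subspace $V$. By translation invariance and continuity, $W_t$ almost surely contains $\Phi^\omega V$ for all $\omega$. It therefore contains every vector that vanishes on $A=\{x:s(x)V=0\}$.

Now restrict the array to $A$. Its increments are also nonincreasing. The one at step $t$ is still $r$, because $W_t$ contains the kernel of the restriction. Thus $|A|\ge(t+1)r$. The rows indexed by $A$ lie in a space of dimension $r$, so $|A|\le T_0r$. We conclude that $t+1\le T_0$.

From $t_0=\lfloor T_0\rfloor$ onward, $r_t$ therefore decreases strictly until it is zero. Also $r_{t_0}\le K-1$, since otherwise $M\ge(t_0+1)K>KT_0\ge M$. So $r_t=0$ at $t=t_0+K-1$. Then $W_t$ contains the range of every $\Phi^\omega$, and by (2) it is all of $\mathbb C^M$. ∎

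For example, with eight coils as in [1], and with any eight rows of $S$ independent, the least number of spokes that reaches every pattern lies between $M/8$ and $M/8+7$.

Our last result shows that leaving the grid is necessary in general, and so is a large energy. It rests on the fact that translates of a finite set can cover inefficiently, which goes back to Newman [17].

**Proposition 6.** *Fix $D$, and let $\Omega$ be the whole field of view. In each part below, there are arbitrarily large $K$, and for each of them arbitrarily large $n$, admitting an array with $S^*S=(N/K)I$ and the stated property.*

*(a) Exact synthesis of the uniform target $d\equiv1$ needs at least $\frac{N}{4K}\log_2K$ grid frequencies.*

*(b) Given $A\ge1$, every list of at most $AN/K$ frequencies in $\mathbb T$ has $\lambda_{\min}(H_\Lambda)\le\exp(-cK^{1/D})$, where $c=c(A,D)>0$.*

*Proof:* For large $p$, put $t=\lfloor\frac12\log_2p\rfloor$. There is a set $Z\subset\mathbb Z_p$ with $|Z|\ge p/2$ such that no $t$ translates of $Z$ cover $\mathbb Z_p$. To see this, choose $Z$ uniformly at random. Given a set $Y$ of at most $t$ shifts, there are at least $p/t^2$ disjoint sets of the form $y-Y$. Each misses $Z$ with probability at least $p^{-1/2}$. So $Y+Z=\mathbb Z_p$ has probability at most $\exp(-\sqrt p/t^2)$. The union bound over the $p^t$ choices of shifts tends to zero, while $|Z|\ge p/2$ has probability at least $1/2$.

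For integers $w,q\ge1$, let $n=pwq$ and

$$\Xi=\{wqj\,e_1+a:\ j\in Z,\ a\in\{0,\dots,w-1\}^D\}.$$

Take the $K=|Z|w^D$ sensitivities $K^{-1/2}e^{2\pi i\xi\cdot x/n}$, $\xi\in\Xi$. Then $S^*S=(N/K)I$ and $K\le pw^D\le2K$. With $f_\xi(x)=N^{-1/2}e^{2\pi i\xi\cdot x/n}$,

$$H_\Lambda=\frac1K\sum_{\omega\in\Lambda}\sum_{\xi\in\Xi}f_{\omega+\xi}f_{\omega+\xi}^* .$$

(a) Take $w=1$. For $\Lambda$ on the grid, $H_\Lambda$ is invertible only if $\Lambda+\Xi=\mathbb Z_n^D$. Each of the $N/p$ cosets of the subgroup generated by $qe_1$ must then contain at least $t+1$ points of $\Lambda$. This forces $|\Lambda|\ge\frac N{4K}\log_2K$.

Shorter grid lists therefore span finitely many proper subspaces. Some $d$ with entries of modulus one lies outside all of them. Replacing $s(x)$ by $\overline{d(x)}s(x)$ preserves $S^*S$ and turns this target into the uniform one.

(b) Fix $p$ with $t\ge2^{D+2}A$, and let $w$ be large. Divide $\mathbb T$ into half open cubes of side $w$, indexed by $\mathbb Z_{pq}^D$. The indices fall into $N/(pw^D)$ cosets of the subgroup generated by $qe_1$.

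Each set $\omega+\Xi$ meets only cubes indexed by at most $2^D$ translates of $qZe_1$. If $|\Lambda|\le AN/K$, the total number of these translates is at most $tN/(2pw^D)$. So at least half of the cosets receive at most $t$ translates. Hence at least $N/(4K)$ cubes contain no point of $\Lambda+\Xi$.

Let $r=\lfloor w/4\rfloor$. Let $g$ be the $D$-fold tensor power of the $r$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor n/r\rfloor-1\}$. It is supported in $\Omega$, and $\|g\|^2\ge1/N$. For a cube with center $z$, put $g_z(x)=g(x)e^{2\pi iz\cdot x/n}/\|g\|$. The usual bound on the Dirichlet kernel gives

$$|f_\xi^*g_z|^2\le(r/\|\xi-z\|_\infty)^{2r},$$

with distance measured on $\mathbb T$. At most $(3l)^D$ cubes are $l\ge1$ steps from the cube containing $\xi$, and their centers are at distance at least $lw/2$ from $\xi$. The sum of $|f_\xi^*g_z|^2$ over all cubes not containing $\xi$ is therefore at most

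$$\sum_{l\ge1}(3l)^D(2l)^{-2r}\le2\cdot3^D4^{-r}.$$

Averaging $g_z^*H_\Lambda g_z$ over the empty cubes gives $\lambda_{\min}(H_\Lambda)\le8A\,3^D4^{-r}$. Since $w\ge(K/p)^{1/D}$, the claim follows. ∎

Table I compares the available counts. The two grid methods use more frequencies than ours, but they give much better bounds on the energy. Part (b) above shows that such a tradeoff is unavoidable.

| Method | Frequencies | Number of spokes |
|---|---|---|
| Matrix Chernoff [8] | grid | $O(\Vert S\Vert^2\log M)$ |
| Higher rank Kadison–Singer [9] | grid | $O(\Vert S\Vert^2\log 2K)$ |
| Any method, worst array (Prop. 6) | grid | at least $\frac14\Vert S\Vert^2\log_2K$ |
| Parallel Barrier Pursuit, under (3) | continuous | $T_\tau+\varepsilon N\le\Vert S\Vert^2/(1-\tau^2)+\varepsilon N$ |

TABLE I. Spokes needed to reach every target.

## IV. Conclusion

For synthesis of all targets with continuous frequencies, the length of a parallel pulse is governed by how the coil vectors concentrate near subspaces, and no incoherence is required. At fine resolutions, random frequencies and a short greedy completion attain this length up to $\varepsilon N$, with bounded energy. The matrix $H_\Lambda$ is also the normal matrix for parallel reception with the conjugate sensitivities, so the same results give the critical sampling rate for imaging with bounded noise amplification.

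Two questions remain open. Our upper and lower bounds on the energy are both exponential in a power of $K$, but the powers are far apart. We also do not know whether a purely greedy rule such as POMP, run over continuous frequencies, reaches the critical sparsity with bounded energy.

## References

[1] R. Maleh, D. Yoon, A. C. Gilbert, *Fast Algorithm for Sparse Signal Approximation using Multiple Additive Dictionaries*, SPARS, 2009.

[2] A. C. Zelinski, L. L. Wald, K. Setsompop, V. K. Goyal, E. Adalsteinsson, *Sparsity-Enforced Slice-Selective MRI RF Excitation Pulse Design*, IEEE Trans. Medical Imaging, Vol. 27, 2008.

[3] K. P. Pruessmann, M. Weiger, M. B. Scheidegger, P. Boesiger, *SENSE: Sensitivity Encoding for Fast MRI*, Magnetic Resonance in Medicine, Vol. 42, 1999.

[4] H. J. Landau, *Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions*, Acta Math., Vol. 117, 1967.

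[5] R. Venkataramani, Y. Bresler, *Multiple-Input Multiple-Output Sampling: Necessary Density Conditions*, IEEE Trans. Info. Theory, Vol. 50, 2004.

[6] M. Bownik, J. T. van Velthoven, *On Exponential Frames near the Critical Density*, arXiv:2411.19562.

[7] J. Batson, D. A. Spielman, N. Srivastava, *Twice-Ramanujan Sparsifiers*, arXiv:0808.0163.

[8] J. Tropp, *User-Friendly Tail Bounds for Sums of Random Matrices*, Found. Comput. Math., Vol. 12, 2012.

[9] T. Kathuria, *A Walk From Free Probability to Matrix Discrepancy III: Higher Rank Kadison-Singer and Spectrally Thin Trees*, arXiv:2609.21279.

[10] J. Edmonds, *Minimum Partition of a Matroid into Independent Subsets*, J. Res. Nat. Bur. Standards, Vol. 69B, 1965.

[11] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, R. Urbanke, *Reed–Muller Codes Achieve Capacity on Erasure Channels*, IEEE Trans. Info. Theory, Vol. 63, 2017.

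[12] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[13] A. Montanari, *Estimating Random Variables from Random Sparse Observations*, European Trans. Telecommunications, Vol. 19, 2008.

[14] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[15] P. Enflo, *On the Nonexistence of Uniform Homeomorphisms between $L_p$-Spaces*, Ark. Mat., Vol. 8, 1969.

[16] A. Taveira Blomenhofer, A. Casarotti, *Nondefectivity of Invariant Secant Varieties*, arXiv:2312.12335.

[17] D. J. Newman, *Complements of Finite Sets of Integers*, Michigan Math. J., Vol. 14, 1967.
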